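# Large Transition-Independent Decentralized MDPs with Bounded Local States and Averaged Rewards: Near-Optimal Control without Communication at Every Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transition independence makes decentralized planning practical for small teams with few interactions. Much less is known when both the team and the horizon are large. We study $n$ agents, each with its own time-varying Markov decision process (MDP) on at most $N$ states. Their joint reward is a Lipschitz function of the history of $m$ bounded team averages. For fixed $N$ and $m$, we prove that the loss per step from forbidding all communication tends to zero as $n$ grows, uniformly in the horizon. The agents may all differ, their processes need not mix, and the reward need not be concave. When the joint reward is a sum over steps and local rewards are bounded, we also give an additive approximation scheme that is polynomial in both $n$ and the horizon. The constants are very large, and an example shows that the bound on $N$ cannot be dropped.

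## 1. INTRODUCTION

Decentralized Markov decision processes (DEC-MDPs) describe teams whose members act on different information. Solving them is NEXP-hard even for two agents [4]. Becker, Zilberstein, Lesser and Goldman [3] isolated the *transition-independent* case, in which each agent controls its own process and only the reward is shared. They solved it for two agents with the coverage set algorithm. This case is NP-complete [9], and later algorithms use bilinear programming [16] or heuristic search [6].

Two questions raised in [3] become pressing for larger teams. One is whether approximate solutions can be computed efficiently. The other is when the agents should communicate.

Consider a fleet of rovers on a mission that lasts for years. Each rover has a few operating modes, its own terrain and its own pattern of wear. Some failures and some decisions are irreversible. Measurements by different rovers may be complementary or redundant, so the reward is not concave in the number of rovers that take them. Over a short mission, the law of large numbers makes the fleet predictable and communication adds little. Over a mission much longer than the size of the fleet, this argument fails. A central controller then has more plans available than the fleet has joint states, and it might adapt the plan to the luck of every individual rover.

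We show that such adaptation is worth little when local state spaces are bounded. Let each of $n$ agents have at most $N$ states, and let the joint reward be 1-Lipschitz in the sequence of $m$ bounded team averages over $H$ steps. Theorem 2 states that the optimal centralized and decentralized values satisfy
$$V_{\rm cen}-V_{\rm dec}\le \frac{c(N,m)\,H}{(\log\log n)^{\alpha(N)}},\qquad \alpha(N)>0 .$$
The loss per step also vanishes for normalized pairwise joint rewards of the kind used in [3], with a bounded number of events per agent and step. If local rewards are bounded, a random sample of agents whose size is independent of $n$ and $H$ determines the value of a large team up to $\varepsilon H$ (Theorem 3). If the joint reward is also a sum over steps, this yields a polynomial-time approximation scheme for fixed $N$ and $m$ (Theorem 4).

The closest earlier results need other assumptions. Mean-field limit theorems treat identical agents [8], finitely many types [5, 13], or non-exchangeable populations [12], at a fixed horizon or discount factor. Jackson and Lacker [11] compare centralized and decentralized control of heterogeneous independent diffusions. They assume convex costs or a smallness condition, and their bounds grow with the horizon. Zhang, Hong and Wang [18] and Narasimha and Gast [14] treat fully heterogeneous agents in the long run, with additive rewards, budget constraints and mixing assumptions. There a linear program already bounds the centralized value. For nonconcave rewards, proving such a bound is the main difficulty. Several of these works obtain much better rates, or allow coupled dynamics or hard constraints. To our knowledge, none combines heterogeneous agents and nonconcave rewards with a guarantee that is uniform in the horizon.

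For a single step, our sampling and approximation results are versions of known results on dense constraint satisfaction [1, 2, 7]. Our induction on the number of available states is inspired by Newman's tester for bounded-width branching programs [15].

Section 2 defines the model. Section 3 bounds the value of communication, and Section 4 gives the algorithm. Section 5 shows why local state spaces must be bounded.

## 2. FORMAL PROBLEM DESCRIPTION

Steps are numbered $t=0,\dots,H-1$, and $[N]=\{1,\dots,N\}$.

**DEFINITION 1.** A *transition-independent team* consists of $n$ agents. Agent $i$ has state set $[N]$, an initial state, a finite action set, transition probabilities $P^i_t(s'\mid s,a)$ and real local rewards $r^i_t(s,a)$. Its state and action at step $t$ are $X^i_t$ and $A^i_t$. Given the past and the current actions, the next states of the agents are independent.

Nothing is assumed about the number of actions or the size of the transition probabilities. The step number does not count toward $N$.

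**DEFINITION 2.** A *centralized policy* chooses all actions as a function of the joint history. A *decentralized policy* gives each agent a rule that chooses its action, possibly with private randomization, from the step number and its local state.

### 2.1 Joint Reward Structures

As in [3], a primitive event is a triple $(s,a,s')$, and an event is a set of such triples.

**DEFINITION 3.** An *averaged reward structure* of dimension $m$ assigns a feature vector $\varphi^i_t(s,a,s')\in[-1,1]^m$ to each primitive event. The *profile* of a joint history is the sequence $z=(z_t)$ with
$$z_t=\frac1n\sum_i\varphi^i_t(X^i_t,A^i_t,X^i_{t+1}).$$
The joint reward is $f(z)$, where $f:[-1,1]^{mH}\to\mathbb R$ is any function satisfying $|f(z)-f(z')|\le\|z-z'\|_1$.

**DEFINITION 4.** The *global value* of a policy is
$$GV=\mathbb E\Big[\frac1n\sum_{i,t}r^i_t(X^i_t,A^i_t)+f(z)\Big].$$
Its maxima over centralized and decentralized policies are $V_{\rm cen}$ and $V_{\rm dec}$.

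Any communication protocol can be simulated by a centralized controller. Hence $V_{\rm cen}-V_{\rm dec}$ bounds the gain from communication of any kind.

A *flow* $\mu$ lists the probabilities $\mu^i_t(s,a)$ with which each agent visits each state-action pair. The flows form a polytope, and each is realized by a decentralized policy. Let $\bar\varphi^i_t(s,a)$ be the expected feature vector of a state-action pair. The expected average local reward $r(\mu)$ and the expected profile $\bar z(\mu)$ are linear in $\mu$. Under a decentralized policy each coordinate of $z$ has variance at most $1/n$, so
$$\big|GV-r(\mu)-f(\bar z(\mu))\big|\le mH/\sqrt n. \tag{1}$$
Thus $V_{\rm dec}$ is within $mH/\sqrt n$ of the *fluid value*
$$\Phi=\max_\mu\,[r(\mu)+f(\bar z(\mu))].$$

### 2.2 Expressiveness of the Model

*Shared resources.* If a feature records consumption, $f$ can charge for exceeding a budget, either at each step or over the whole mission. It can also grant volume discounts, which are not concave.

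*Pairwise rewards and temporal constraints.* Give each agent $q$ events at each step, and let $x_t\in\{0,1\}^{nq}$ indicate which occur at step $t$. A *normalized pairwise reward* is
$$R(x)=\frac1{n^2}\sum_{t,u}\omega(t,u)\,x_t^{\top}C_{tu}\,x_u .$$
The matrices $C_{tu}$ have arbitrary entries in $[-1,1]$. The weights $\omega$ are symmetric and nonnegative, with row sums at most 1. This is a normalized $n$-agent form of the joint reward structure of [3]. Every pair of events can have its own reward or penalty, which may depend on their order in time.

These rewards reduce to Definition 3 by low-rank approximation, in the spirit of [7].

**PROPOSITION 1.** *For each $q$ and $\delta\in(0,1]$ there are $m$ and $B$ with the following property. Every normalized pairwise reward has an averaged reward structure of dimension $m$ such that $|R(x)-Bf(z)|\le2\delta qH$ on every joint history.*

PROOF. Symmetrize so that $C_{ut}=C_{tu}^\top$. The positive semidefinite matrix
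$$Q_t=n^{-2}\sum_u\omega(t,u)C_{tu}C_{tu}^\top$$
has entries of magnitude at most $q/n$ and trace at most $q^2$. It has at most $m=\lceil q^2/\delta^2\rceil$ orthonormal eigenvectors $e$ with eigenvalue above $\delta^2$. The eigenvalue equation gives $\|e\|_\infty\le q^{3/2}/(\delta^2\sqrt n)$ for each. So, with $B_0=q^{5/2}/\delta^2$, each number $\langle e,x_t\rangle/(B_0\sqrt n)$ is an average of $n$ local features in $[-1,1]$. Take these numbers, padded with zeros, as $z_t$.

The projection $x'_t$ of $x_t$ on these eigenvectors is a linear function of $z_t$. By Cauchy–Schwarz,
$$\sum_u\omega(t,u)\|C_{tu}^\top(x_t-x'_t)\|_2\le n\delta\sqrt{nq}.$$
Replacing the two factors of $R$ in turn gives $|R(x)-R(x')|\le2\delta qH$. Each $C_{tu}$ has operator norm at most $nq$. Hence $R(x')$, as a function of $z$, is $B$-Lipschitz on the cube with $B=2qB_0^2\sqrt m$. Put $f(z)=R(x')/B$. □

## 3. BOUNDING THE VALUE OF COMMUNICATION

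Following [3], we represent the influence of the rest of the team on one agent by a change in that agent's rewards.

**DEFINITION 5.** For a *price sequence* $\lambda\in[-1,1]^{mH}$, the *augmented MDP* of agent $i$ has rewards $r^i_t+\langle\lambda_t,\bar\varphi^i_t\rangle$. Its optimal value is $F_i(\lambda)$.

When $\lambda$ is fixed in advance, agent $i$ cannot earn more than $F_i(\lambda)$ in expectation. We show that this remains nearly true for the average agent when $\lambda$ is chosen *after the run*. The argument has three parts:

1. Define a class of statistics of the price sequence, and show that for most agents all of them are nearly uncorrelated with that agent's transition noise.
2. For each agent, find a statistic that lies approximately between its realized payoff and $F_i(\lambda)$.
3. Use duality to choose prices that compare the centralized value with $\Phi$.

Throughout, the team runs on a finite probability space $\Omega$ with a filtration $(\mathcal F_t)$. States and actions at step $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the next states are independent with their prescribed distributions. The price sequence $\lambda$ is an arbitrary random variable, with every $\lambda_t$ in a fixed finite set $\mathcal D$. It need not be adapted to the filtration.

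### 3.1 Creating Statistics of the Prices

**DEFINITION 6.** The set $\mathcal B_0(t)$ consists of all $[-1,1]$-valued functions of $\lambda_t$. The set $\mathcal B_{j+1}(t)$ consists of:

- the averages $|I|^{-1}\sum_{u\in I}v_u$, where $I$ is an interval of steps containing $t$ and $v_u\in\mathcal B_j(u)$;
- the variables $vv'$, $\max(v,v')$, and $v+v'$ clipped to $[-1,1]$, where $v,v'\in\mathcal B_j(t)$.

The *statistics of level $j$ on $I$* are the members of $\mathcal B_j(I)=\bigcap_{t\in I}\mathcal B_j(t)$.

These sets grow with $j$. They are also closed under bounded computations, in the following sense. Suppose a $[-1,1]$-valued variable is computed from members of $\mathcal B_j(I)$ and constants by at most $C$ sums, products and maxima. Suppose all constants and intermediate values have magnitude at most $C$. Then the variable lies in $\mathcal B_{j+{\rm poly}(C)}(I)$. To see this, store every value divided by a power of two that exceeds $C$, and rescale by repeated doubling.

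**LEMMA 1.** *Let $\Pi_1,\dots,\Pi_n$, with $n\ge2$, be the orthogonal projections onto mutually orthogonal subspaces of $L^2(\Omega)$. For an absolute constant $c$,*
$$\frac1{nH}\sum_{i,t}\ \sup_{v\in\mathcal B_j(t)}\|\Pi_iv\|_2^2\le\frac{c^{\,j+1}|\mathcal D|}{\log n}.$$

PROOF. Let $\xi$ be a standard Gaussian vector in the Euclidean space $L^2(\Omega)$. We use four standard facts [10, 17].

- (Sudakov–Fernique.) If the increments of one centered Gaussian process have variances no larger than those of another, its expected supremum is no larger.
- (Sudakov.) A set $T$ with $\mathbb E\sup_{v\in T}\langle\xi,v\rangle=w$ contains a $\delta$-net of size at most $\exp(c_1w^2/\delta^2)$.
- (Gaussian Poincaré.) A 1-Lipschitz function of $\xi$ has variance at most 1.
- (Hardy–Littlewood.) If $h\ge0$ and $h^*(t)$ is the largest average of $h$ over an interval containing $t$, then $\sum_th^*(t)^2\le c_2\sum_th(t)^2$.

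Put $h_j(t)=\sup_{v\in\mathcal B_j(t)}\langle\xi,v\rangle\ge0$ and $w_j(t)=\mathbb Eh_j(t)$. The set $\mathcal B_0(t)$ lies in the unit ball of a subspace of dimension at most $|\mathcal D|$, so $w_0(t)^2\le|\mathcal D|$.

Each of the three binary operations $\psi$ satisfies
$$|\psi(x,y)-\psi(x',y')|^2\le2|x-x'|^2+2|y-y'|^2 .$$
Compare $\langle\xi,\psi(v,v')\rangle$ with $\sqrt2(\langle\xi',v\rangle+\langle\xi'',v'\rangle)$, where $\xi',\xi''$ are independent copies of $\xi$. Each operation then contributes at most $2\sqrt2\,w_j(t)$ to $w_{j+1}(t)$.

The averages contribute at most $\mathbb Eh_j^*(t)$, and
$$\sum_t\mathbb Eh_j^*(t)^2\le c_2\sum_t\big(w_j(t)^2+1\big).$$
Induction gives $H^{-1}\sum_tw_j(t)^2\le c_3^{\,j}|\mathcal D|$.

Finally, $\mathcal B_j(t)$ contains a $\delta$-net of size at most $\sqrt n$ with $\delta^2=2c_1w_j(t)^2/\log n$. Each net point $v$ satisfies $\sum_i\|\Pi_iv\|_2^2\le1$. Therefore
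$$\sum_i\sup_{v\in\mathcal B_j(t)}\|\Pi_iv\|_2^2\le2n\delta^2+2\sqrt n .$$
Average over $t$. □

The *noise space* of agent $i$ is the span of the variables
$$\mathbf 1_E\,\big(h(X^i_{t+1})-\mathbb E[h(X^i_{t+1})\mid\mathcal F_t]\big),$$
over all steps $t$, events $E\in\mathcal F_t$ and functions $h$. Variables from different steps are orthogonal because they are martingale differences. Variables of different agents at the same step are orthogonal by transition independence. So Lemma 1 applies to the noise spaces.

### 3.2 Finding Certificates

Fix one agent and drop its index. Let $\Pi$ project onto its noise space, and put
$$\Gamma_j(I)=\sum_{t\in I}\ \sup_{v\in\mathcal B_j(t)}\|\Pi v\|_2^2 .$$
Divide the augmented rewards by $2m$ and add $1/2$. They become $r_t+b_t$, where $r_t$ now denotes the rescaled local reward. The *bonus* $b_t(s,a)\in[0,1]$ is determined by $\lambda_t$.

Take an interval $I=[\sigma,\tau)$ of length $L$ and a deterministic terminal payoff $W:[N]\to\mathbb R$ at time $\tau$. Let $V_t$ be the optimal value function for the rewards $r$. Let $V_t+U_t$ be the optimal value function for $r+b$, with the realized $\lambda$ treated as a fixed sequence. Then $V_t$ is deterministic, $U_t$ is a function of $\lambda$, and $0\le U_t\le\tau-t$. Both value functions are monotone in $W$ and commute with adding a constant to $W$.

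Define the *slack* $g_t\ge0$, its total $G$, and the *surplus* $S$ by
$$g_t=V_t(X_t)-r_t(X_t,A_t)-\mathbb E[V_{t+1}(X_{t+1})\mid\mathcal F_t],$$
$$G=\sum_{t\in I}g_t,\qquad S=\sum_{t\in I}b_t(X_t,A_t)-G .$$

We measure errors by testing them against statistics:
$$[Y]_{I,j}=\sup\big\{\mathbb E[w\mathbf 1_EY]:\ 0\le w\in\mathcal B_j(I),\ E\in\mathcal F_\sigma\big\}.$$
This functional is monotone and subadditive in $Y$, and $\mathbb EY\le[Y]_{I,j}\le\mathbb EY_+$. For an interval $J\subseteq I$, an event $E\in\mathcal F_\sigma$ and $0\le v\in\mathcal B_{j'}(I)$, the definition gives
$$[Y]_{I,j}\le[Y]_{J,j},\qquad[\mathbf 1_EY]_{I,j}\le[Y]_{I,j},\qquad[vY]_{I,j}\le[Y]_{I,j+j'+1}. \tag{2}$$

The next lemma controls the effect of measuring slack against a different function. Its first identity is the usual martingale decomposition.

**LEMMA 2.** *Let $\Delta_t:[N]\to[-B,B]$ be deterministic for $\sigma\le t\le\tau$. Define $g'_t$ and $G'$ as above, with $V+\Delta$ in place of $V$. Suppose that the negative parts of the $g'_t$ always sum to at most $B$. Then*
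$$G'-G=\Delta_\sigma(X_\sigma)-\Delta_\tau(X_\tau)+M,$$
*where $M=\sum_{t\in I}\big(\Delta_{t+1}(X_{t+1})-\mathbb E[\Delta_{t+1}(X_{t+1})\mid\mathcal F_t]\big)$. Moreover,*
$$\mathbb E\sum_{t\in I}|g'_t-g_t|\le4(B+\mathbb EG),\qquad\mathbb EM^2\le9B(B+\mathbb EG),$$
*and for every $\delta>0$,*
$$[M]_{I,j}\le\delta(B+\mathbb EG)+\frac{3B}{\delta L}\Gamma_j(I). \tag{3}$$

PROOF. Write $Y_t=\Delta_t(X_t)$ and $\hat Y_t=\mathbb E[Y_{t+1}\mid\mathcal F_t]$. Then $g'_t-g_t=Y_t-\hat Y_t$, which sums to the identity. In particular $\mathbb EG'\le\mathbb EG+2B$. The first bound follows because $\sum|g'_t-g_t|\le G+G'+2B$.

The second bound follows from
$$\mathbb EM^2=\mathbb EY_\tau^2-\mathbb EY_\sigma^2+\sum_t\mathbb E(Y_t^2-\hat Y_t^2)\le B^2+2B\sum_t\mathbb E|g'_t-g_t| .$$

For $E\in\mathcal F_\sigma$, the variable $\mathbf 1_EM$ lies in the noise space. For $w\in\mathcal B_j(I)$ we have $\|\Pi w\|_2^2\le\Gamma_j(I)/L$. So $[M]_{I,j}\le(\Gamma_j(I)/L)^{1/2}\|M\|_2$, and the arithmetic–geometric mean inequality gives (3). □

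**DEFINITION 7.** A *tube* $K$ on $I$ is a deterministic sequence of sets $K_t\subseteq[N]$, $t\in I$. Its *size* is $\max_t|K_t|$. The indicator ${\rm out}(K)$ equals 1 when $X_t\notin K_t$ for some $t\in I$. The *spread* at $t$ is
$$\max_{s,s'\in K_t}\mathbb E|U_t(s)-U_t(s')|.$$
The tube is *rooted* if $|K_\sigma|=1$. It is *$\eta$-dispersed* if its spread exceeds $\eta(\tau-t)$ whenever $\sigma<t<\tau$.

Maxima over empty sets are taken to be zero.

**DEFINITION 8.** A *$(\kappa,\varepsilon,C)$-certificate* for $(I,W,K)$ is a random vector $y\in[0,L]^N$, with every $y(s)/L$ in $\mathcal B_C(I)$, such that

(a) $\mathbb E\max_s\,(y(s)-U_\sigma(s))_+\le\varepsilon L$;

(b) for every $j$,
$$\big[S-y(X_\sigma)-\kappa L\,{\rm out}(K)\big]_{I,j}\le\varepsilon(L+\mathbb EG)+C\,\Gamma_{j+C}(I).$$

Condition (a) says that an agent who knew the prices in advance could earn about $y$. Condition (b) says that the actual run earns little more than $y$ if it stays in the tube.

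We prove two statements by a joint induction on $k\le N$.

- **Root($k$).** For each $\varepsilon\in(0,1]$ there is $C$ such that, for all $I$ and $W$, every rooted tube of size at most $k$ has a $(3k,\varepsilon,C)$-certificate.
- **Disp($k$).** For each $\varepsilon,\eta\in(0,1]$ there is $C$ such that, for all $I$ and $W$, every $\eta$-dispersed tube of size at most $k$ has a $(3k-3,\varepsilon,C)$-certificate.

Both statements include the claim that $C$ is bounded by a polynomial in $1/\varepsilon$ (and $1/\eta$) that depends only on $N$.

A dispersed tube always contains two states with very different values. Over a short period the run stays near one value, so one of the two states can be deleted.

**LEMMA 3.** *Disp(1) holds. For $k\ge2$, Root($k-1$) implies Disp($k$).*

PROOF. If $L=1$, take $y=U_\sigma$. It is a function of $\lambda_\sigma$, and the Bellman equation gives $S\le U_\sigma(X_\sigma)$. A dispersed tube of size at most 1 forces $L=1$, so Disp(1) holds.

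Now let $k\ge2$, $\kappa=3k-3$ and $p=\lceil\eta^{-2}\varepsilon^{-4}\rceil$. Split $I$ into $\min(p,L)$ consecutive pieces whose lengths differ by at most one. Every piece has length at least $L/(2p)$. If $L>p$, every piece has length at most $2L/p$.

*Smaller tubes.* For a piece $J=[u,v)$ and a state $s$, put $K^{J,s}_u=\{s\}$ and
$$K^{J,s}_t=\{s'\in K_t:\ \mathbb E|U_t(s')-U_u(s)|\le\eta(\tau-t)/2\},\qquad u<t<v.$$
By dispersion and the triangle inequality, this set omits a member of $K_t$. So $K^{J,s}$ is a rooted tube of size at most $k-1$.

Let $U'$ be computed from an independent copy $\lambda'$ of $\lambda$, and let $\mathbb E'$ average over $\lambda'$ only. Let $d_J$ indicate that
$$\mathbb E'|U'_t(X_t)-U'_u(X_u)|>\eta(\tau-t)/2\quad\text{for some }t\text{ with }u<t<v .$$
Then ${\rm out}(K^{J,X_u})\le{\rm out}(K)+d_J$. We claim that
$$\sum_J|J|\,\mathbb Ed_J\le43\varepsilon(L+\mathbb EG). \tag{4}$$

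If $L\le p$, every $d_J$ is zero. Otherwise fix $\lambda'$ and apply Lemma 2 with $\Delta=U'$ and $B=L$. The slacks $g'_t$ are nonnegative because the bonuses are. The difference $U'_t(X_t)-U'_u(X_u)$ is a partial sum of the increments of $M$, minus a partial sum of the $g'-g$. Let $M_J$ be the part of $M$ from $J$. Doob's inequality and the orthogonality of the $M_J$ give
$$\sum_J\mathbb E\max_{t\in J}|U'_t(X_t)-U'_u(X_u)|\le2\sum_J\|M_J\|_2+4(L+\mathbb EG)\le10\sqrt p\,(L+\mathbb EG).$$
Average this over $\lambda'$. By Markov's inequality, the pieces with $v\le\tau-\varepsilon L$ contribute at most
$$\frac{2L}p\cdot\frac{10\sqrt p\,(L+\mathbb EG)}{\eta\varepsilon L/2}\le40\varepsilon(L+\mathbb EG)$$
to (4). The remaining pieces have total length at most $3\varepsilon L$. This proves (4).

*Construction.* Put $h=L/\lceil p/\varepsilon\rceil$ and $\Theta=\{0,h,\dots,2L\}^N$. For $y\in[0,2L]^N$ and $\theta\in\Theta$, define the interpolation weights
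$$w_\theta(y)=\prod_s\big(1-|y(s)-\theta(s)|/h\big)_+ .$$
They satisfy $\sum_\theta w_\theta(y)=1$ and $\sum_\theta w_\theta(y)\theta=y$, and they vanish unless $\|\theta-y\|_\infty<h$. Set $\varepsilon'=\varepsilon/((N+1)p|\Theta|)$.

On a piece $J=[u,v)$, a superscript $\theta$ will refer to the terminal payoff $V_v+\theta$. Put $\Delta^\theta=V^\theta-V$, so that $0\le\Delta^\theta\le\max_s\theta(s)$. Root($k-1$) gives a $(\kappa,\varepsilon',C')$-certificate $y^{\theta,s}$ for $(J,V_v+\theta,K^{J,s})$. Starting from $y_\tau=0$, work backward through the pieces:
$$y_u(s)=\sum_\theta w_\theta(y_v)\big(\Delta^\theta_u(s)+y^{\theta,s}(s)\big).$$
Each piece raises the largest entry by at most $h+|J|$. All entries therefore stay in $[0,(1+\varepsilon)L]$. The certificate is $y=\min(y_\sigma,L)$.

Each $y^{\theta,s}(s)/L$ is an average over $I$, with terms $y^{\theta,s}(s)/|J|$ on $J$ and zero elsewhere. So it lies in $\mathcal B_{C'+1}(I)$. After division by $L$, the recursion is a bounded computation of size polynomial in $p$, $|\Theta|$ and $N$. Hence $y/L$ and all the weights are statistics on $I$ of polynomial level.

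*Condition (a).* Let $e_v=\max_s(y_v(s)-U_v(s))_+$. If $w_\theta(y_v)>0$, then $\theta\le U_v+e_v+h$. Monotonicity gives $\Delta^\theta_u+U^\theta_u\le U_u+e_v+h$. Therefore
$$e_u\le e_v+h+\sum_{\theta,s}\big(y^{\theta,s}(s)-U^\theta_u(s)\big)_+ .$$
Summing over the pieces gives $\mathbb Ee_\sigma\le\varepsilon L+N|\Theta|\varepsilon'L\le2\varepsilon L$.

*Condition (b).* Let $S_J$ and $G_J$ be the parts of $S$ and $G$ from $J$. Lemma 2 on $J$, with $B=2L$, gives
$$S_J=S^\theta+\Delta^\theta_u(X_u)-\theta(X_v)+M^\theta,\qquad\mathbb EG^\theta\le\mathbb EG_J+2L .$$
Averaging with the weights yields
$$S_J+y_v(X_v)-y_u(X_u)=\sum_\theta w_\theta(y_v)\big(S^\theta-y^{\theta,X_u}(X_u)+M^\theta\big).$$
The $y$ terms on the left telescope over the pieces. It follows that $S-y(X_\sigma)-\kappa L\,{\rm out}(K)$ is at most
$$\varepsilon L+\kappa\sum_J|J|d_J+\sum_{J,\theta}w_\theta(y_v)\Big(M^\theta+\sum_s\mathbf 1_{\{X_u=s\}}\big(S^\theta-y^{\theta,s}(X_u)-\kappa|J|\,{\rm out}(K^{J,s})\big)\Big).$$

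Apply $[\cdot]_{I,j}$ term by term. Use (4) for the $d_J$. For the last sum, use (2) to remove the weights and indicators, and then use (3) and the certificates $y^{\theta,s}$. For each pair $(J,\theta)$, each of the $N+1$ terms is at most
$$\varepsilon'(3L+\mathbb EG_J)+C''\,\Gamma_{j+C''}(J),$$
with $C''$ polynomial. Here we used $L/|J|\le2p$. The total is at most
$$(4+43\kappa)\,\varepsilon(L+\mathbb EG)+C\,\Gamma_{j+C}(I),$$
with $C$ polynomial. Replacing $\varepsilon$ by $\varepsilon/(130N)$ completes the proof. □

An arbitrary rooted tube can be cut at the times when its states have nearly equal values. There may be very many cuts, but the contributions of the resulting intervals simply add. A single average then combines them.

**LEMMA 4.** *Disp($k$) implies Root($k$).*

PROOF. Let $K_\sigma=\{s_0\}$ and $\eta=\varepsilon/N^2$.

*Construction.* Start with $t_0=\tau$ and $W_0=W$. Given $t_{l-1}>\sigma$, let $V^l,U^l$ be computed backward from the terminal payoff $W_{l-1}$ at time $t_{l-1}$. Let $t_l$ be the largest $t\in[\sigma,t_{l-1})$ at which the spread of $U^l_t$ over $K_t$ is at most $\eta(t_{l-1}-t)$. Such a $t$ exists because $K$ is rooted.

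The restriction $K^l$ of $K$ to $J_l=[t_l,t_{l-1})$ is $\eta$-dispersed. Take a $(3k-3,\varepsilon,C')$-certificate $y^l$ for $(J_l,W_{l-1},K^l)$, and put
$$x_l=\max_{s\in K_{t_l}}y^l(s),\qquad W_l(s)=V^l_{t_l}(s)-|J_l|\,\mathbf 1_{\{s\notin K_{t_l}\}} .$$
Continue until $t_l=\sigma$.

Define $V'_{t_l}=W_l$, and $V'_t=V^l_t$ for $t_l<t<t_{l-1}$. By monotonicity, $\Delta=V'-V$ takes values in $[-L,0]$. The certificate is
$$y(s_0)=\Big(\Delta_\sigma(s_0)+\sum_lx_l\Big)_+,\qquad y(s)=0\ \text{ for }s\ne s_0 .$$
Each $x_l/|J_l|$ lies in $\mathcal B_{C'+N}(J_l)$. So $\sum_lx_l/L$ lies in $\mathcal B_{C'+N+1}(I)$, however many cuts there are. Two more operations give $y(s_0)/L$.

*Condition (a).* Let $e_l=\max_{s\in K_{t_l}}(x_l-U^l_{t_l}(s))_+$. Condition (a) for $y^l$ and the choice of $t_l$ give
$$\mathbb Ee_l\le(\varepsilon+N^2\eta)|J_l|=2\varepsilon|J_l|.$$
In every state,
$$V^l_{t_l}+U^l_{t_l}\ge W_l+x_l-e_l .$$
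Inside $K_{t_l}$ this is the definition of $e_l$, and outside it holds because $x_l\le|J_l|$. Induction on $l$ now gives
$$V_{t_l}+U_{t_l}\ge W_l+\sum_{l'\le l}(x_{l'}-e_{l'}).$$
Since $U_\sigma\ge0$, we get $y(s_0)\le U_\sigma(s_0)+\sum_le_l$. Thus (a) holds with $2\varepsilon$.

*Condition (b).* Let $o_l$ indicate that $X_{t_l}\notin K_{t_l}$. On $J_l$ the slack of $V'$ equals that of $V^l$, except that $|J_l|o_l$ is subtracted at step $t_l$. So Lemma 2 applies with $B=L$, and gives
$$S=\sum_lS^l+\sum_l|J_l|o_l+\Delta_\sigma(X_\sigma)+M,\qquad\sum_l\mathbb EG^l\le\mathbb EG+L .$$
We also have
$$y^l(X_{t_l})\le x_l+|J_l|o_l,\qquad\Delta_\sigma(X_\sigma)+\sum_lx_l\le y(X_\sigma)+L\,{\rm out}(K).$$
Both $o_l$ and ${\rm out}(K^l)$ are at most ${\rm out}(K)$. Hence
$$S-y(X_\sigma)-3kL\,{\rm out}(K)\le M+\sum_l\big(S^l-y^l(X_{t_l})-(3k-3)|J_l|\,{\rm out}(K^l)\big).$$
By (2), (3) and the certificates $y^l$, the functional $[\cdot]_{I,j}$ of the right side is at most
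$$3\varepsilon(L+\mathbb EG)+(C'+3/\varepsilon)\,\Gamma_{j+C'}(I).$$
Replace $\varepsilon$ by $\varepsilon/3$. □

### 3.3 Removing Communication

We return to the whole team and the original reward scale. Let
$$\rho=\frac1n\sum_i\Big(F_i(0)-\mathbb E\sum_tr^i_t(X^i_t,A^i_t)\Big)$$
be the average local reward that the agents give up.

**THEOREM 1.** *For each $N$ and $\varepsilon\in(0,1]$ there is $C$, polynomial in $1/\varepsilon$ for fixed $N$, with the following property. For every team with $n\ge2$ agents and $N$ local states, every centralized policy, and every random price sequence with values in $\mathcal D^H$,*
$$\frac1n\sum_i\mathbb E\Big[\sum_t\big(r^i_t+\langle\lambda_t,\bar\varphi^i_t\rangle\big)(X^i_t,A^i_t)-F_i(\lambda)\Big]\le\varepsilon(mH+\rho)+\frac{2^C|\mathcal D|\,mH}{\log n}.$$

PROOF. Lemmas 3 and 4 establish Root($N$). For each agent, apply it with $I=[0,H)$, $W=0$, $K_0=\{X_0\}$ and $K_t=[N]$ for $t>0$. The run never leaves this tube. Conditions (a) and (b) give
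$$\mathbb ES-\mathbb EU_0(X_0)\le2\varepsilon(H+\mathbb EG)+C\,\Gamma_C(I).$$
The agent's term in the theorem is $2m$ times the left side. The average of $2m\,\mathbb EG$ over the agents is $\rho$. Lemma 1 bounds the average of $\Gamma_C(I)$ by $c^{\,C+1}|\mathcal D|H/\log n$. Rescale $\varepsilon$ and enlarge $C$. □

**THEOREM 2.** *There are $c(N,m)$ and $\alpha(N)>0$ such that every transition-independent team with $n\ge3$ agents, $N$ local states and an averaged reward structure of dimension $m$ satisfies, at every horizon $H$,*
$$0\le V_{\rm cen}-V_{\rm dec}\le\frac{c(N,m)\,H}{(\log\log n)^{\alpha(N)}} .$$

PROOF. The function $f$ varies by at most $2mH$. Comparison with the policy that maximizes each local reward separately shows two things. First, $V_{\rm cen}-V_{\rm dec}\le2mH$, so we may assume that $n$ is large. Second, an optimal centralized policy has $\rho\le2mH$.

Run such a policy, and put $\hat z_t=\frac1n\sum_i\bar\varphi^i_t(X^i_t,A^i_t)$. Conditional independence gives $\mathbb E\|z-\hat z\|_1\le mH/\sqrt n$. For every outcome, the Lipschitz property and the minimax theorem give
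$$\Phi\ge f(\hat z)+\max_\mu\big[r(\mu)-\|\bar z(\mu)-\hat z\|_1\big]=f(\hat z)+\min_{\lambda\in[-1,1]^{mH}}\Big[\frac1n\sum_iF_i(\lambda)-\langle\lambda,\hat z\rangle\Big].$$

For each outcome, take a minimizer and round its coordinates toward zero to multiples of $\varepsilon$. This changes the last bracket by at most $2\varepsilon mH$. It defines a random price sequence with $|\mathcal D|\le(3/\varepsilon)^m$. Take expectations and apply Theorem 1:
$$V_{\rm cen}-\Phi\le mH\Big(\frac1{\sqrt n}+5\varepsilon+\frac{2^C(3/\varepsilon)^m}{\log n}\Big).$$

Choose $\varepsilon=(\log\log n)^{-\alpha}$, with $\alpha$ so small that $C=o(\log\log n)$. The last term is then $(\log n)^{-1+o(1)}$. Equation (1) completes the proof. □

**COROLLARY 1.** *For all $N$, $q$ and $\varepsilon\in(0,1]$ there is $n_0$ such that every team with at least $n_0$ agents, $N$ local states and a normalized pairwise reward with $q$ events per agent and step satisfies $V_{\rm cen}-V_{\rm dec}\le\varepsilon H$ at every horizon.*

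PROOF. Apply Proposition 1 with $\delta=\varepsilon/(8q)$. This changes each of the two values by at most $\varepsilon H/4$. Divide all rewards by $B$ and apply Theorem 2. □

The decentralized policies in these results use only the step number and the local state, even when the reward depends on entire histories.

## 4. SAMPLED TEAM ALGORITHM

The fluid problem is nonconcave, and its dimension grows with both $n$ and $H$. We now show that a bounded number of agents suffices to solve it approximately.

In this section local rewards lie in $[-1,1]$. We treat them as one more feature, whose sum over the steps is added to $f$. So we may assume $r=0$.

For a list $\ell=(i_1,\dots,i_p)$ of agents, let $\Phi(\ell)$ be the fluid value of the team formed by independent copies of these agents, with the same $f$. Define
$${\rm dev}(\ell)=\max_\lambda\Big[\frac1p\sum_kF_{i_k}(\lambda)-\frac1n\sum_iF_i(\lambda)\Big]\ge0 .$$
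If $z$ is an expected profile of the sampled team, the minimax theorem gives
$$\min_\mu\|z-\bar z(\mu)\|_1=\max_\lambda\Big[\langle\lambda,z\rangle-\frac1n\sum_iF_i(\lambda)\Big]\le{\rm dev}(\ell), \tag{5}$$
where $\mu$ ranges over the flows of the whole team.

**THEOREM 3.** *For all $N$, $m$ and $\varepsilon>0$ there is $p$ with the following property. Take any team with $N$ local states, an averaged reward structure of dimension $m$ and local rewards in $[-1,1]$. If $\ell$ consists of $p$ independent uniform samples from its agents, then*
$$\mathbb E\,{\rm dev}(\ell)\le\varepsilon H\qquad\text{and}\qquad\mathbb E|\Phi(\ell)-\Phi|\le\varepsilon H .$$

PROOF. Symmetrization with independent uniform signs $\chi_k$ gives
$$\mathbb E\,{\rm dev}(\ell)\le2\,\mathbb E\max_\lambda\frac1p\sum_k\chi_kF_{i_k}(\lambda).$$
Restricting the prices to multiples of $\delta$ changes the maximum by at most $\delta mH$.

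Fix $\ell$ and consider the following run. The signs are $\mathcal F_0$-measurable, and $\lambda$ is a maximizer on the grid, chosen as a function of the signs. Each listed agent follows an optimal policy of its augmented MDP.

Every statistic is now a function of the signs, so $\Gamma_j=0$ for all $j$. With $I=[0,H)$ and $W=0$, we also have $G=0$ and $\mathbb E[S\mid\mathcal F_0]=U_0(X_0)$. Take the certificate used in Theorem 1, with accuracy $\delta$, and let $y_k$ be its entry at the initial state of the $k$th agent. Apply (a), and apply (b) with $w=1$ and $E=\{U_0(X_0)>y_k\}$. This gives $\mathbb E|U_0(X_0)-y_k|\le2\delta H$.

Since $F_{i_k}(\lambda)=2mU_0(X_0)-mH$, we obtain
$$\mathbb E[\chi_kF_{i_k}(\lambda)]\le4\delta mH+2m\,\mathbb E[\chi_ky_k].$$
Now apply Lemma 1 to the orthogonal lines spanned by $\chi_1,\dots,\chi_p$:
$$\frac1p\sum_k\big(\mathbb E[\chi_ky_k]/H\big)^2\le\frac{c^{\,C+1}(3/\delta)^m}{\log p}.$$
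Choosing $\delta$ small and then $p$ large makes $\mathbb E\,{\rm dev}(\ell)/H$ as small as desired.

By (5), $\Phi(\ell)\le\Phi+{\rm dev}(\ell)$. For the other direction, restrict an optimal flow to the sample. This changes its expected profile by at most $mH/\sqrt p$ on average. Hence $\mathbb E(\Phi-\Phi(\ell))_+\le mH/\sqrt p$. □

Figure 1 shows the resulting algorithm for large teams. It tries every list, so it is deterministic.

```
function SAMPLED-TEAM(team, ε)
    p ← sample size from Theorem 3
    for each list ℓ of p agents
        z   ← expected profile of SOLVE(ℓ, ε)
        μ_ℓ ← flow of the whole team whose expected profile
              is closest to z in the 1-norm   /* linear program */
    return the local policies of the μ_ℓ with the best fluid objective
```

**Figure 1: Sampled Team Algorithm**

**THEOREM 4.** *Fix $N$, $m$ and $\varepsilon>0$. Suppose that the data are rational, the local rewards lie in $[-1,1]$, and $f(z)=\sum_tf_t(z_t)$, where each $f_t$ is 1-Lipschitz and can be evaluated in polynomial time. Then a decentralized policy with $GV\ge V_{\rm dec}-\varepsilon H$ can be computed in time polynomial in $n$, $H$ and the size of the local MDPs.*

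PROOF. It suffices to achieve error $O(\varepsilon H)$. We describe SOLVE and then treat large and small teams.

**Solving a sample.** Let $D=\lceil2mNH/\varepsilon\rceil$. Every distribution on $[N]$ is within $N/D$, in the 1-norm, of one whose entries are multiples of $1/D$. Form a layered graph with nodes $(t,\nu)$, where $\nu$ is a $p$-tuple of such grid distributions.

For each point $\zeta$ of an $\varepsilon$-net of $[-1,1]^m$ in the 1-norm, add an edge of weight $f_t(\zeta)$ from $(t,\nu)$ to $(t+1,\nu')$ if there are $p$ state-action distributions such that:

- each state marginal is within $N/D$ of the corresponding member of $\nu$;
- each next-state distribution is within $N/D$ of the corresponding member of $\nu'$;
- the average expected feature vector is within $\varepsilon$ of $\zeta$.

This test is a linear program. The graph has at most $(H+1)(D+1)^{pN}$ nodes. SOLVE finds a heaviest path from the initial states to the last layer, and uses the conditional action probabilities along that path.

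Rounding an optimal flow gives a path of weight at least $\Phi(\ell)-\varepsilon H$. Conversely, transitions do not increase 1-norm distances. So the true state distributions of the returned policies differ from the marginals used on the path by at most $2N(t+1)/D$ at step $t$. Their expected feature vector is therefore within $2\varepsilon$ of $\zeta$ at each step. Their fluid objective is at least $\Phi(\ell)-3\varepsilon H$.

**Large teams.** Suppose $n\ge m^2/\varepsilon^2$. By (5),
$$f(\bar z(\mu_\ell))\ge\Phi(\ell)-3\varepsilon H-{\rm dev}(\ell).$$
By Theorem 3, the right side averages at least $\Phi-5\varepsilon H$ over the $n^p$ lists. By (1), the returned policy has $GV\ge V_{\rm dec}-7\varepsilon H$.

**Small teams.** Suppose $n<m^2/\varepsilon^2$. Round all feature vectors to the $\varepsilon$-net, which changes every value by at most $\varepsilon H$. By independence, the expected reward at a step is a function of $n$ distributions on this net. That function is Lipschitz, and its dimension and Lipschitz constant depend only on $m$ and $\varepsilon$. Apply the same graph search to all $n$ agents. Let $\zeta$ range over a sufficiently fine constant-size net of such $n$-tuples of distributions, and use the expected reward as the edge weight. The same rounding argument gives error $O(\varepsilon H)$. □

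For rewards that are sums over steps, the value of a policy without communication depends only on its flow. Local memory therefore cannot improve on $V_{\rm dec}$. For sufficiently large $n$, Theorem 2 shows that the returned policy is also within $2\varepsilon H$ of optimal for the centralized MDP, which has $N^n$ states.

## 5. LARGE LOCAL STATE SPACES

With enough local states, a central controller can adapt the plan to every agent, even when there is only one feature.

**PROPOSITION 2.** *For every $n$ there is a team with $m=1$, $N=2^n$ and $H=2^n+2$ such that*
$$V_{\rm cen}-V_{\rm dec}\ge\tfrac14(1-1/n)(H-2).$$

PROOF. At the first step, agent $i$ receives a uniform bit. At the second step it moves permanently to a state $v^i\in\{0,1\}^n$ of its choice, subject to coordinate $i$ being equal to its bit. The remaining steps are indexed by $u\in\{0,1\}^n$. At step $u$ the agent's feature is $(-1)^{\langle u,v^i\rangle}$, and the joint reward is $z_u^2/2$. There are no other rewards.

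By orthogonality of these sign patterns, the total reward is
$$2^{n-1}\,n^{-2}\sum_{i,j}\mathbf 1_{\{v^i=v^j\}}.$$
A central controller sends every agent to the vector of all bits and earns $2^{n-1}$. Without communication, $v^j$ is independent of the bit of any other agent $i$. So $v^i=v^j$ has probability at most $1/2$ for $i\ne j$, and the value is at most $2^{n-2}(1+1/n)$. □

## 6. CONCLUSION

We have studied large transition-independent teams with bounded local state spaces and averaged or normalized pairwise rewards. In such teams the value of communication per step vanishes as the team grows, uniformly in the horizon. The proof needs no symmetry, mixing or concavity. It rests on the fact that prices chosen in hindsight cannot favor more than a vanishing fraction of the agents. For averaged rewards that are sums over steps, with bounded local rewards, the same fact gives an additive approximation scheme that is polynomial in the number of agents and the horizon.

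The algorithm is not practical as it stands. For fixed $N$ and $m$, our team and sample sizes are doubly exponential in a power of $1/\varepsilon$. We do not know whether the loss in Theorem 2 in fact decays like a power of $n$. It is also open whether the results extend to agents that observe their own states only partially.
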